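# Lower Bounds for Computing MM-Estimates of Regression under Vanishing Contamination

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The last stage of an MM-estimate asks only for a root of the estimating equations whose loss does not exceed that of the initial estimate. We study how closely such a root can be approached, for the bisquare loss with the usual constants, when the exact S-estimate and its scale are given. The data are $n$ observations from the normal regression model with $p$ normal carriers, $p$ large, together with $m=\varepsilon n$ outliers, where $p^{10}\le m\le n/p^{10}$. The outliers may depend on the sample and may have very high leverage. With probability tending to one, the S-estimate is already within $C\sqrt\varepsilon$ of every MM-estimate. We show that coming within $c\sqrt\varepsilon$ of any MM-estimate (i) can take every descent algorithm $2^{p^c}$ steps, and (ii) is PLS-hard under randomized reductions. Predicting the limit of reweighted least squares to this accuracy is PSPACE-hard in the same sense. The constants $c$ and $C$ do not depend on $p$, $m$ or $n$.

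*Key words and phrases:* linear model, MM-estimate, reweighted least squares, contamination, local search.

**1. Introduction.** Let $Z_n$ be a sample of independent observations $(y_i,x_i)$, $x_i\in\mathbb R^p$, with

$$y_i=\theta_0'x_i+e_i,\qquad 1\le i\le n. \tag{1.1}$$

The MM-estimates of Yohai (1985) combine breakdown-point 0.5 with high efficiency for normal errors. They start from a high breakdown-point estimate $T_0$ and a residual scale $s$, and then use a bounded loss $S(\theta)$ tuned for efficiency. The definition does not require $S$ to be minimized. Any stationary point with $S(\theta)\le S(T_0)$ is accepted.

This makes the last stage a local problem. Theorem 6.1 of Yohai (1985) shows that a version of iterated weighted least squares (IWLS) solves it in the limit, but it gives no bound on the work required. We ask whether such a bound can be added, for IWLS or for any other algorithm.

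Earlier work falls into three groups.

(a) *Convergence.* Khamaru and Wainwright (2019) give convergence guarantees for gradient methods with the bisquare loss. Mei, Bai and Montanari (2018) show, under regularity conditions and for errors independent of the carriers, that nonconvex robust losses have a single stationary point in a given ball and that gradient descent finds it quickly.

(b) *Global minimization.* Bernholt (2006) proves that several high breakdown-point estimates are NP-hard to compute. Clarkson, Wang and Woodruff (2019) prove hardness of approximating the minimum of the Tukey loss. These results do not apply when any root below the starting level is acceptable.

(c) *Stationary points.* The closest result is due to Hollender and Zampetakis (2023): finding an approximate stationary point of a smooth function described by a Turing machine is complete for the class PLS of local search problems. Fearnley, Goldberg, Hollender and Savani (2022, 2024) classify the constrained problem, and Ahmadi and Hall (2026) prove hardness of approximating critical points of polynomials. In these reductions the whole objective function is chosen freely.

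Here all but a vanishing fraction of the objective comes from a random normal sample, the loss is the bisquare, and the starting point is the S-estimate of the data. We show that the last stage is hard even then, and we determine, up to a constant factor, the accuracy at which it becomes hard. That accuracy is $\sqrt\varepsilon$. It is much coarser than the sampling error $\sqrt{p/n}$, and it is the accuracy obtained by not performing the last stage at all.

The construction exploits the device that gives MM-estimates their efficiency. The last stage uses a wider window than the first two, so an observation whose residual lies between the two windows is invisible to the S-estimate and influential afterwards.

Section 2 gives the definitions and the upper bound, and Section 3 states the construction. Section 4 treats descent algorithms and Section 5 arbitrary algorithms. The proofs are collected in Section 6.

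**2. MM-estimates.** Put $r_i(\theta)=y_i-\theta'x_i$ and

$$\rho(u)=1-(1-u^2)_+^3 .$$

Fix positive rationals $k_0,k_1$ with $\tau=k_1/k_0\ge3$. Yohai's values for efficiency 0.95, $k_0=1.56$ and $k_1=4.68$, give $\tau=3$.

The M-scale of the residuals at $\theta$ is the number $s(\theta)$ for which the average of $\rho(r_i(\theta)/(k_0s(\theta)))$ is $1/2$. The S-estimate $T_0$ minimizes $s(\theta)$ (Rousseeuw and Yohai, 1984), and $s=s(T_0)$. Define

$$S(\theta)=\sum_i\rho\big(r_i(\theta)/(k_1s)\big),\qquad \Omega=\{\theta:S(\theta)\le S(T_0)\}. \tag{2.1}$$

An *MM-estimate* is any $T\in\Omega$ with $\nabla S(T)=0$. Saddle points are included.

As in the breakdown-point of Donoho and Huber (1983), a set $W_m$ of $m$ arbitrary observations is added to $Z_n$, and the estimates are computed from $Z_n\cup W_m$. Put $\varepsilon=m/n$. We use two assumptions.

(A) The $x_i$ are $N(0,I_p)$, and the $e_i$ are $N(0,1)$ and independent of them.

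(B) The number $m$ is even, $p^{10}\le m\le n/p^{10}$, and $p$ exceeds a constant depending on $k_0,k_1$.

By equivariance, (A) covers any nonsingular centered normal distribution of the carriers and any error variance, with distances standardized accordingly. The letters $c,C$ denote positive constants that depend only on $k_0,k_1$ and may change from line to line.

Let $M(t)=E\rho(te_1)$, let $M(t_0)=1/2$, and put $S^t(\theta)=\sum_{i\le n}\rho(t\,r_i(\theta))$. We call $Z_n$ *typical* if the following hold:

- the observations, and also the carriers, are in general position;
- $S^t(\theta)/n$, its gradient and its Hessian in $(\theta,t)$ are within $p^2/\sqrt n$ of their expectations, for all $\theta\in\mathbb R^p$ and $t\in[t_0/(2\tau),2t_0]$.

**Theorem 2.1.** *Assume (A) and (B). The probability that $Z_n$ is typical tends to 1 as $p\to\infty$, uniformly in $n$. If $Z_n$ is typical, then for every $W_m$ the S-estimate and all the MM-estimates of $Z_n\cup W_m$ lie within $C\sqrt\varepsilon$ of $\theta_0$.*

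**Remark 2.1.** The order $\sqrt\varepsilon$ is familiar from bias theory; see Davies (1993) and, for the maximum bias of MM-estimates, Berrendero, Mendes and Tyler (2007). Theorem 2.1 serves only as a benchmark: returning $T_0$ locates every MM-estimate to within $2C\sqrt\varepsilon$.

**Remark 2.2.** Without outliers the last stage is easy. By (6.4) and (6.5) below, $\Omega$ then lies in a ball on which $S$ is strongly convex and well conditioned.

**3. Encoding by contamination.** An instance of the problem ITER is a Boolean circuit computing a map $\Gamma$ of $\{1,\dots,2^\nu\}$ into itself, with $\Gamma(v)\ge v$ and $\Gamma(1)>1$. A *solution* is a $v$ with

$$\Gamma(v)>v,\qquad \Gamma(\Gamma(v))=\Gamma(v).$$

The solution met by iterating $\Gamma$ from 1 is the *standard* one. ITER is complete for the class PLS of Johnson, Papadimitriou and Yannakakis (1988); see Morioka (2001). The usual formulation allows $\Gamma(v)<v$, and reduces to this one on replacing $\Gamma(v)$ by $\max(v,\Gamma(v))$.

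Real data are read to any requested number of digits, and each digit counts toward the running time.

**Theorem 3.1.** *Assume (A) and (B). There is $c>0$ such that, for every typical $Z_n$ and every instance $\Gamma$ of size at most $p^c$, there is a set $W_m$ with the following properties.*

(i) *The sample $Z_n\cup W_m$ has a unique S-estimate. This estimate and its scale are exactly those of $Z_n$.*

(ii) *From any vector within $c\sqrt\varepsilon$ of any MM-estimate $T$ of $Z_n\cup W_m$, a solution of $\Gamma$ can be decoded in time polynomial in $n$.*

(iii) *If $T$ lies in the connected component of $\Omega$ that contains $T_0$, the decoded solution is the standard one.*

*Given $\Gamma$, $Z_n$, $T_0$ and $s$, the set $W_m$ can be computed to $l$ digits in time polynomial in $n$ and $l$.*

**Remark 3.1.** The added observations are chosen after $Z_n$ is seen. Some have exponentially large carriers, although polynomially many digits describe their size. Nothing is claimed for bounded carriers, for outliers drawn independently of $Z_n$, or for fixed $p$. The exponent 10 in (B) has not been optimized.

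**4. Descent algorithms.** A *descent sequence* is a sequence $t^{(0)}=T_0,t^{(1)},\dots$ such that each segment $[t^{(j)},t^{(j+1)}]$ lies in $\Omega$.

IWLS produces a descent sequence, with or without Yohai's step halving. Indeed, $\rho(\sqrt{\,\cdot\,})$ is concave, so the weighted sum of squares at $t^{(j)}$, suitably shifted, majorizes $S$ and touches it at $t^{(j)}$. This quadratic decreases along the whole step.

**Theorem 4.1.** *Assume (A) and (B). There is $c>0$ such that every typical $Z_n$ admits a set $W_m$ with the following property. Every descent sequence for $Z_n\cup W_m$ stays farther than $c\sqrt\varepsilon$ from every MM-estimate during its first $2^{p^c}$ steps.*

This theorem needs no hypothesis from complexity theory, and it puts no limit on the work spent in choosing each step.

**5. Arbitrary algorithms.** Let $m=m(p)$ and $n=n(p)$ satisfy (B), be bounded by a polynomial in $p$, and be computable in time polynomial in $p$. An example is $m=2p^{10}$, $n=2p^{20}$.

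Consider algorithms, possibly randomized, that receive $Z_n\cup W_m$ together with its S-estimate and scale. Such an algorithm *performs* a task if it succeeds with probability at least $2/3$, for all large $p$ and for every rule that chooses $W_m$ as a function of $Z_n$. The probability refers to $Z_n$ and to the algorithm.

**Theorem 5.1.** *Assume (A), and let $m,n$ be as above. There are constants $c,C>0$ such that:*

(i) *Returning $T_0$ performs the task of finding a vector within $C\sqrt\varepsilon$ of an MM-estimate.*

(ii) *If a polynomial time algorithm performs this task with $c\sqrt\varepsilon$ in place of $C\sqrt\varepsilon$, then every problem in PLS can be solved in randomized polynomial time.*

(iii) *If a polynomial time algorithm performs the task of finding a vector within $c\sqrt\varepsilon$ of a limit point of Yohai's IWLS algorithm, then* PSPACE $=$ BPP.

**Remark 5.1.** These bounds concern the computation of the MM-estimate. They do not say that $\theta_0$ is hard to estimate. An iterate stopped early still belongs to $\Omega$, which is all that Yohai's breakdown-point and consistency theorems use. What cannot be guaranteed is that this iterate is close to a root.

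**6. Appendix.** We take $\theta_0=0$. The symbol $o(1)$ refers to $p\to\infty$.

**Proof of Theorem 2.1.** Apart from a power of $t$, each partial derivative of $S^t/n$ of order at most two is an average of functions $\chi(t(y-\theta'x))\,q(x)$. Here $\chi$ is a fixed function of bounded variation and $q$ is a monomial of degree at most two.

Writing $\chi$ as a difference of bounded monotone functions gives VC-subgraph classes of index $O(p)$, with envelopes bounded in $L^2$. The supremum of each deviation therefore has $L^2$ norm at most $C\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). There are $O(p^2)$ entries, so Chebyshev's inequality shows that $Z_n$ is typical with probability $1-O(1/p)$.

We have $ES^t(\theta)/n=M(t\sqrt{1+|\theta|^2})$, where $M$ is smooth and $M'>0$. Hence a typical sample satisfies, for $|\theta|\le1$,

$$|\nabla S^t(0)|\le p^2\sqrt n,\qquad \|\nabla^2S^t(\theta)/n-tM'(t)I\|\le C|\theta|+p^2/\sqrt n. \tag{6.1}$$

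Thus $S^t$ is strongly convex on a ball of fixed radius. Outside that ball it exceeds $S^t(0)+cn$. So it has a unique minimizer $\theta_t$, and

$$|\theta_t|\le Cp^2/\sqrt n,\qquad S^t(\theta)-S^t(\theta_t)\ge cn\min(|\theta-\theta_t|^2,1). \tag{6.2}$$

Also $S^t(\theta_t)/n=M(t)+o(1)$.

The added observations contribute between 0 and $m$ to each sum. By monotonicity in $t$, the scale of the enlarged sample satisfies $1/(k_0s)=t_0+o(1)$. Its S-estimate minimizes the enlarged sum at $t=1/(k_0s)$, so $S^t(T_0)\le S^t(\theta_t)+m$. By (6.2) and (B), $|T_0|\le C\sqrt\varepsilon$.

Now take $t=1/(k_1s)$ and $T\in\Omega$. By (6.1),

$$S^t(T)\le S^t(T_0)+m\le S^t(\theta_t)+Cm,$$

and (6.2) gives $|T|\le C\sqrt\varepsilon$. ∎

Theorem 3.1 needs three lemmas. The first builds groups of observations that impose a quadratic equation on the last stage without disturbing the first. For $z\in\mathbb R^3$ put

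$$q_1=|z|^2-2z_3,\qquad q_2=q_1-z_2,$$

$$P_1=q_1^2(1+\beta|z|^2),\qquad P_2=q_2^2(1+\beta|z|^2),\qquad P_3=P_1-z_2^2 .$$

**Lemma 3.1.** *There are constants $\beta,A_0,R>0$ with the following property. For each $P\in\{P_1,P_2,P_3\}$ there is a finite list of rational points $(y_i,x_i)\in\mathbb R\times\mathbb R^3$, each with $y_i=0$ or $|y_i|>1/3$, such that the functions*

$$G(z)=\sum_i[\rho(y_i-x_i'z)-\rho(y_i)],\qquad G^\tau(z)=\sum_i[\rho(\tau(y_i-x_i'z))-\rho(\tau y_i)]$$

*satisfy:* (i) $G=A_0P$ *for* $|z|\le R$; (ii) $G\ge A_0$ *for* $|z|\ge R$; (iii) $G^\tau(z)\ge c\min(|z|^2,1)$ *for all* $z$.

**Proof.** For a finite measure $\mu$ on pairs $(y,x)$, define $G_\mu$ and $G^\tau_\mu$ by integration. All measures below are carried by points with $|x|\le1$ and with $y=0$ or $0.4<|y|<0.9$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^3$ of degree at most six that vanish at 0. On $|z|\le1/20$, $G_\mu$ equals the polynomial $\pi(\mu)\in\mathcal P$ obtained by replacing $\rho$ with $\bar\rho(u)=3u^2-3u^4+u^6$. On this ball the points with $y\ne0$ contribute nothing to $G_\mu^\tau$.

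*A basic measure.* Let $y_*=\sqrt{3/5}$ and

$$g(t)=5\rho(y_*-t)+5\rho(y_*+t)+8\rho(t)-10\rho(y_*).$$

With $\bar\rho$ in place of $\rho$, this expression is $36t^4+18t^6$. Since $(y_*+t)^2-1\le5t^2/2$, for $0\le t\le1/2$ we have

$$g(t)\ge36t^4+18t^6-5(5t^2/2)^3\ge t^4 .$$

For $t\ge1/2$ we have $g(t)\ge5+8\rho(1/2)-10\rho(y_*)=0.265$. The corresponding function for $\rho(\tau\,\cdot)$ equals $8\rho(\tau t)$ on $[0,1/3]$ and is at least 3 beyond. Both functions are even and are at least $\min(t^4,1/4)$.

Give $y$ masses $5,5,8$ at $y_*,-y_*,0$, and let $x$ be uniform on the unit sphere. The resulting polynomial is

$$P_0=\tfrac{36}5|z|^4+\tfrac{18}7|z|^6 .$$

For $|z|\ge1/20$, both $G$ and $G^\tau$ are at least $E(x'z/(20|z|))^4=3\gamma_0$, where $\gamma_0=20^{-4}/15$.

Replace the law of $x$ by a rational law on finitely many rational points of the sphere, with nearly the same moments up to order six. Then replace $y_*$ by a nearby rational. Since $\rho$ is Lipschitz, we obtain a measure $\mu_1$ with $\pi(\mu_1)$ as close to $P_0$ as we wish, and with $G_{\mu_1},G^\tau_{\mu_1}\ge2\gamma_0$ on $|z|\ge1/20$.

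*Exact corrections.* Write $\pi(y,x)$ for the polynomial of a unit mass. We claim that $P_0$ is interior to the convex cone generated by the $\pi(y,x)$ with $(y,x)$ rational, $0.4<y<0.9$ and $|x|<1$.

Otherwise there is a nonzero linear functional $\mathcal L$ on $\mathcal P$ with $\mathcal L(P_0)\le0$ and $\mathcal L(\pi(y,x))\ge0$ throughout this region. Let $k$ be the least degree of a form on which $\mathcal L$ does not vanish. Powers of linear forms span the forms of degree $k$, so $\mathcal L((x'z)^k)$ is not identically zero in $x$. Shrinking $x$ to 0 along rays gives

$$(-1)^k\bar\rho^{(k)}(y)\,\mathcal L((x'z)^k)\ge0\qquad\text{for all }x\text{ and all }y\in(0.4,0.9).$$

Odd $k$ is excluded by changing $x$ to $-x$. The values $k=2$ and $k=4$ are excluded because

$$\bar\rho''(y)=6(1-y^2)(1-5y^2)\quad\text{and}\quad\bar\rho^{(4)}(y)=72(5y^2-1)$$

change sign at $5^{-1/2}\in(0.4,0.9)$. So $k=6$. Averaging over the sphere gives $\mathcal L(|z|^6)>0$, and hence $\mathcal L(P_0)>0$. This contradiction proves the claim.

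A rational vector in the cone of finitely many rational vectors is a nonnegative rational combination of them. Therefore $P_0$ is represented by a finitely supported rational measure that charges points whose polynomials form a basis of $\mathcal P$. By varying those masses, we represent every rational $Q'$ near $P_0$ by a rational measure $\mu_{Q'}$ whose total mass is at most a constant $m_0$.

Fix a rational $t\in(0,1/4)$ with $tm_0\le\gamma_0/2$, and then take $\pi(\mu_1)$ sufficiently close to $P_0$. For every rational $Q$ sufficiently close to $P_0$, the measure

$$\mu=(1-t)\mu_1+t\mu_{Q'},\qquad Q'=[Q-(1-t)\pi(\mu_1)]/t,$$

has $\pi(\mu)=Q$, and $G_\mu,G^\tau_\mu\ge\gamma_0$ on $|z|\ge1/20$. Inside that ball, the points of $\mu_1$ with $y=0$ give $G_\mu^\tau\ge c|z|^2$.

*Scaling.* Put $\beta=5r^2/14$ and $Q(z)=\frac{36}5r^4P(z/r)$. For each of the three choices of $P$, $Q\to P_0$ as $r\to0$. Fix a small rational $r$ with $\frac{36}5r^4\le\gamma_0$, multiply the carriers by $r$, and put $R=1/(20r)$. Clearing the denominators of the three measures by a common factor gives the lists. ∎

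We call these lists *blocks* of types 1, 2 and 3.

Next we need some facts on arithmetic computations. A *program* has inputs $g_1,\dots,g_d\in[-17,17]$ and gates $g_k=\lambda_k^2$ for $d<k\le K$. Each $\lambda_k$ is a rational affine function of $g_1,\dots,g_{k-1}$. The outputs are rational affine functions of all the $g_k$. Products are available through $4ab=(a+b)^2-(a-b)^2$.

An *$\eta$-perturbation* on $[-B,B]$ replaces the squaring in each gate by a function that is within $\eta$ of it on $[-B,B]$, in value and in derivative. Induction on the gates gives the following.

(P) If all $|\lambda_k|\le B-1$, there is an $L$, with $\log L$ polynomial in the length of the program and in $\log B$, such that an $\eta$-perturbation with $\eta\le1/L$ keeps all $|\lambda_k|\le B$ and changes the outputs and their gradients by at most $L\eta$.

Let $\sigma(t)=(3t-t^3)/2$ and let $\sigma_l$ be its $l$-th iterate. The function $\sigma$ is odd and maps $[-2,2]$ into $[-1,1]$. On $[0,1/2]$ it satisfies $\sigma(t)\ge11t/8$. On $[0,1]$ it satisfies $1-\sigma(t)\le\frac32(1-t)^2$ and $0\le\sigma'(t)\le\min(\frac32,3(1-t))$. These inequalities give the following.

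(S) If $l\ge C\log(2/\delta)$, then $|\sigma_l-1|\le\delta$ and $|\sigma_l'|\le\delta$ on $[\delta,1]$.

Square roots can therefore be approximated. Indeed $\sqrt y\,\sigma_l(\sqrt y)=yh_l$, where $h_0=1$ and $h_{i+1}=h_i(3-yh_i^2)/2$, and $0<h_i\le y^{-1/2}$ for $0<y\le1$.

We now turn $\Gamma$ into a system of valleys. The idea of following ITER by descending valleys comes from Fearnley et al. (2022) and Hollender and Zampetakis (2023). We need a version computed by a program, with control of a whole sublevel set.

Write $\bar v\in\{-1,1\}^\nu$ for the binary word of $v$, and call $v$ *moving* if $\Gamma(v)>v$. Put $d=2\nu+1$ and $D=4\nu+3$. Let $H$ be the least power of two exceeding $D(2^{\nu+2}+4)$, and let $\Lambda=16H$. For $X=(U,V,t)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$ and $w=\Gamma(v)$, define

$$\begin{aligned}
Q_{1,v}&=|U-\bar v|^2+\Lambda|V-\bar v|^2+\Lambda(t-1)^2,\\
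Q_{2,v}&=\Lambda|U-\bar v|^2+\Lambda|V-\bar v|^2+t^2,\\
Q_{3,v}&=\Lambda|U-\bar v|^2+|V-\bar w|^2+\Lambda t^2,\\
Q_{4,v}&=\Lambda|U-\bar v|^2+\Lambda|V-\bar w|^2+(t-1)^2 .
\end{aligned}$$

A *well* is a pair $I=(i,v)$ with $v$ moving. Put $F_I=Q_{i,v}-D(4v+i)$, let $X_I$ be its minimizer, and let $O_I=\{F_I<2H\}$.

The successor $I^+$ of $(i,v)$ is $(i+1,v)$ if $i<4$. The successor of $(4,v)$ is $(1,\Gamma(v))$ if $\Gamma(v)$ is moving. Otherwise $(4,v)$ is *terminal*, and $v$ is a solution. Let $\mathcal T\subset\{-1,1\}^d$ be the set of minimizers of the terminal wells, and let $X_0=X_{(1,1)}$. Then $X_0$ is a sign vector outside $\mathcal T$.

On $O_I$, each coordinate that carries the factor $\Lambda$ differs from its value at $X_I$ by less than $1/2$. Comparing the four forms gives three facts.

(W1) Two different sets $O_I$ meet only if one well is the successor of the other. No three have a common point.

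(W2) If $I$ is terminal, then $F_I\le H$ on the ball $|X-X_I|\le1/4$, and this ball meets no other $O_{I'}$.

(W3) $F_{I^+}(X_I)\le F_I(X_I)+4\nu-D=F_I(X_I)-3$.

**Lemma 3.2.** *From $\Gamma$ one can construct in polynomial time a rational $\zeta\in(0,1/40]$ and a program with input $X$ and output $f$, whose values are bounded by $2^{\mathrm{poly}}$, such that:*

(i) *If $f(X)\le f(X_0)+1$, then $|X|_\infty\le3$ and $X$ lies in some $O_I$.*

(ii) *If in addition $|\nabla f(X)|\le\zeta$, then $X$ is within $1/40$ of $\mathcal T$.*

(iii) *If $X^*\in\mathcal T$ and $1/40\le|X-X^*|\le1/4$, then the derivative of $f$ at $X$ in the unit direction of $X-X^*$ is at least $\zeta$.*

**Proof.** Let $1/\zeta\ge40$ bound the diameter of the cube $[-17,17]^d$ and all $|\nabla F_I|$ on it. In this proof a *negligible* error is one that can be made smaller than any prescribed $2^{-\mathrm{poly}}$. The parameters are chosen in the order in which they appear.

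For $v$ not moving, put $F_{(i,v)}=Q_{i,v}+3H$. A Boolean circuit computes from $\bar v$ the word $\bar w$, the digits of $D(4v+i)$, and whether $v$ is moving. Extend its gates multilinearly to $[-1,1]$. Write $|U-\bar v|^2$ as $\sum_j(U_j^2-2U_j\bar v_j+1)$, and treat the other distances in the same way. This defines $F_{(i,v)}$ for $\bar v\in[-1,1]^\nu$, with constant term at least $-H$.

Substitute $\bar v_j=\sigma_l(V_j/17)$ if $i=1$, and $\bar v_j=\sigma_l(U_j/17)$ if $i>1$. Call the result $\tilde F_i$. If one of the substituted coordinates of $X$ has modulus below $1/2$, then $\tilde F_i\ge\Lambda/4-H=3H$. Otherwise, by (S), $\tilde F_i$ and its gradient differ negligibly from those of $F_{(i,v)}$, where $\bar v$ is the vector of signs. Thus, below the level $2H$, the four functions $\tilde F_i$ reproduce the wells.

Let $\mu(a,b)=\frac12\big(a+b-\sqrt{(a-b)^2+\delta^2}\big)$, and let $\mu_4(a_1,\dots,a_4)=\mu(\mu(a_1,a_2),\mu(a_3,a_4))$. The function $\mu_4$ is concave and lies between $\min a_i-\delta$ and $\min a_i$. Its gradient is a probability vector $(\pi_i)$. Comparing with the point whose four entries equal $\min a_i$, concavity gives $\sum_i\pi_i(a_i-\min_j a_j)\le\delta$. Hence the entries that exceed the minimum by $1/2$ have total weight at most $2\delta$.

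Let $Y(X)=\sum_j(X_j/2)^{2l'}$. Choose $l'$ so that $Y\ge2H$ when $|X|_\infty>3$, while $Y\le1$ and $|\nabla Y|\le\zeta/4$ at every $X_I$. Define

$$f=\mu_4(\tilde F_1,\dots,\tilde F_4)+Y,$$

with $\delta$ negligible and with the square roots replaced by approximations whose values and derivatives have negligible error.

Suppose that $\min_IF_I(X)\le H$, and call a well *low* if its value at $X$ is within 1 of this minimum. Then $\nabla f-\nabla Y$ is within $\zeta/4$ of the convex hull of the gradients of the low wells. Let $e$ be the unit direction of $X-X_I$, for any well $I$ with $X_I\ne X$. Convexity gives $\partial_eY(X)\ge\partial_eY(X_I)\ge-\zeta/4$. Therefore

$$\partial_ef(X)\ge\min_{I'\text{ low}}\partial_eF_{I'}(X)-\zeta/2,\qquad \partial_eF_I(X)\ge2|X-X_I|. \tag{6.3}$$

Part (iii) follows from (6.3) and (W2). Part (i) follows from $f(X_0)\le-5D+2$, $\tilde F_i\ge-H$ and $Y\ge0$. These also show that $\min_IF_I(X)<0$ in (i).

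For (ii), (W1) leaves two cases. Suppose first that $I$ and $I^+$ are both low. By convexity and (W3),

$$\nabla F_{I^+}(X)'(X-X_I)\ge F_{I^+}(X)-F_{I^+}(X_I)\ge2 .$$

Hence $\partial_eF_{I^+}\ge2\zeta$ and $|X-X_I|\ge2\zeta$. Then (6.3) gives $\partial_ef>\zeta$, a contradiction.

So exactly one well $I$ is low, and (6.3) gives $|X-X_I|\le3\zeta/4$. If $I$ had a successor, (W3) would give $F_{I^+}(X)<F_I(X)-2$, which is impossible. Hence $I$ is terminal. ∎

The slopes of $f$ will be far too weak to move an estimate by $\sqrt\varepsilon$. We therefore add signals that announce a solution and tolerate much larger errors. Restoring the signal after each Boolean gate is an idea of von Neumann (1956).

Fix a binary linear code $v\mapsto(\chi_j(v))_j$ of length $O(\nu)$ that can be encoded, and corrected from a fixed positive fraction of errors, in polynomial time (Justesen, 1972). We encode the binary expansion of the integer $v$, so the word of each $v\ge1$ is nonzero. Put $\Pi(X)=\sum_i(X_i^2-1)^2$.

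**Lemma 3.3.** *From $\Gamma$ one can construct in polynomial time a program with input $X$ and two disjoint sets of gates. The first set has an output $\hat f$ that is within $\zeta/8$ of $f$ in value and gradient. The second has outputs $s_j$, one for each position of the code. There are absolute constants $B,c$ such that under every $(c/d)$-perturbation on $[-B,B]$:*

(i) *All $|\lambda_k|\le B-1$, and all $s_j\le0.26$.*

(ii) *If some $s_j>-0.14$, then $X$ is within $1/4$ of $\mathcal T$.*

(iii) *If $X$ is within $1/4$ of the point of $\mathcal T$ with solution $v$, then $s_j$ is within $0.01$ of $\chi_j(v)-\frac34-8\Pi(X)$ in value and gradient.*

**Proof.** Start with the program of Lemma 3.2 and let $\delta=(2/3)^l$. Store $\delta g_k$ in place of $g_k$, and compute the stored value of gate $k$ as $\sigma_{3l}((\delta^2\lambda_k)^2)$. This replaces $t^2$ in the original program by $\delta^{-1}\sigma_{3l}(\delta^4t^2)$. The chain rule gives

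$$\sigma_{3l}'(a)=\delta^{-3}\big(1+O(a^2\delta^{-6})\big)\qquad\text{for }|a|\le\delta^3 .$$

By (P), a polynomially large $l$ gives the required $\hat f$.

Take $l$ also so large that $|\delta^2\lambda_k|\le3/4$ whenever the earlier stored values lie in $[-3/2,3/2]$. Under an $\eta$-perturbation of the new program, each evaluation of $\sigma$ on $[-2,2]$ returns a number of modulus at most $1+O(\eta)$. By induction, all arguments of the squarings are bounded by an absolute constant.

For the signals, take NAND circuits that test whether a sign vector belongs to $\mathcal T$ and has $\chi_j(v)=1$. Feed them $\sigma_{l_0}(X_i/17)$, and implement each gate as $\sigma((1-a-b-ab)/2)$. The values of the wires again have modulus at most $1+O(\eta)$.

Since $\sigma'(\pm1)=0$, each gate has zero gradient at Boolean inputs. Choose a small constant $\delta_0\le0.005$, then a large constant $l_0$, and then a small constant bound for $\eta$. Suppose that all $|X_i|\ge1/2$. By induction on the gates, each wire is within $\delta_0$ of its Boolean value and has gradient of norm at most $\delta_0$.

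Let $\tilde\chi_j$ be the $j$-th output, rescaled from $\{-1,1\}$ to $\{0,1\}$, and put $s_j=\tilde\chi_j-\frac34-8\Pi$. The perturbation changes $8\Pi$ and its gradient by $O(d\eta)$, which is at most $0.005$ for small $c$. This gives (i) and (iii).

If $s_j>-0.14$, then $\Pi(X)<0.05$. Since $\Pi(X)\ge\sum_i(|X_i|-1)^2$, the point $X$ is within $1/4$ of its sign vector. Also $\tilde\chi_j>0.6$, so this sign vector belongs to $\mathcal T$. ∎

**Proof of Theorem 3.1.** Let $T_0,s$ be the S-estimate and scale of $Z_n$. Replace $y_i$ by $r_i(T_0)/(k_1s)$ and $\theta$ by $(\theta-T_0)/(k_1s)$. Distances change by a factor bounded above and below.

Let $S_0$ and $S_1$ be the sums of $\rho(\tau r_i(\theta))$ and $\rho(r_i(\theta))$ over $Z_n$. Then $S_0(0)=n/2$, and (6.1) and (6.2) give

$$S_0(\theta)-S_0(0)\ge cn\min(|\theta|^2,1),\qquad S_1(\theta)-S_1(0)\ge cn\min(|\theta|^2,1)-Cp^4, \tag{6.4}$$

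$$|\nabla S_1(0)|\le Cp^2\sqrt n,\qquad \|\nabla^2S_1(\theta)-h_0nI\|\le Cn(|\theta|+p^2/\sqrt n)\quad(|\theta|\le c). \tag{6.5}$$

Here $h_0n$ is the first diagonal entry of $\nabla^2S_1(0)$, and $c\le h_0\le C$. Choose a ball $\mathcal B=\{|\theta|\le C\sqrt\varepsilon\}$ outside which both differences in (6.4) exceed $m$.

*Step 1: centering the program.* Take the program of Lemma 3.3. Its number $K$ of inputs and gates is at most $p/4$ if the exponent $c$ in the theorem is small. Repeat every position of the code equally often, so that the length $J$ lies between $p/8$ and $p/4$. This needs no new gates. With a majority vote, the repeated code still corrects a fixed fraction $c_*>0$ of errors.

Add to each gate in turn a constant of size $2^{-\mathrm{poly}}$ that rounds its value at $X_0$ to polynomially many binary digits. By (P), the rounding can be so fine that $\hat f$ stays within $\zeta/6$ of $f$ in value and gradient. Let $g_k^0,\lambda_k^0$ be the resulting values at $X_0$.

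Introduce variables $a_1,\dots,a_K$ by $X=X_0+8(a_1,\dots,a_d)$ and, for $k>d$,

$$\ell_k=\frac{\lambda_k-\lambda_k^0}{4B},\qquad g_k=g_k^0+8B\lambda_k^0\ell_k+16B^2a_k .$$

Each $\ell_k$ is a linear form in $a_1,\dots,a_{k-1}$, and $\hat f$ and the $s_j$ are affine in $a$. All coefficients have polynomial length. The equation of gate $k$ becomes $a_k=\ell_k^2$, and an error in this equation changes $g_k$ by $16B^2$ times as much. Moreover, $|\lambda_k|\le B$ implies $|\ell_k|\le1/2$.

*Step 2: the added observations.* Write $\theta=(\delta o,\omega\xi)$, with $o\in\mathbb R^J$ and with positive scales $\delta,\omega$. The vector $\xi$ consists of pairs $(a_k,b_k)$ for $k\le K$, variables $o_j^*$ for $j\le J$, and any remaining coordinates.

To *apply* a block to a linear function $z=\mathsf D\theta$ means to add $N$ copies of each observation $(y_i,\mathsf D'x_i)$. We apply

- type 1 to $(0,a_k,b_k)$ for each $k\le K$, and to $(\xi_i,0,0)$ for each remaining coordinate;
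- type 2 to $(\ell_k,a_k,b_k)$ for $d<k\le K$;
- type 3 to $(0,o_j,o_j^*)$ for each $j\le J$.

There are at most $p$ blocks. Choose $N$ of order $m/p$ so that they use at most $m/8$ observations. Put

$$A=NA_0,\quad N_1=\lfloor m/8\rfloor,\quad N_2=\lceil Ap^{-4}\rceil,\quad\alpha=N_2/A,\quad\gamma=K_0\alpha,\quad\delta^2=\frac{2A(1+\gamma)}{h_0n},$$

where $K_0=32/c_*$. Then $\alpha\sim p^{-4}$, and $\delta\sqrt J$ is of order $\sqrt\varepsilon$. Add three more groups:

- $N_1$ copies of the observation with response $1/2$ and carrier $\nabla S_1(0)/(N_1\rho'(1/2))$;
- one observation with residual $\frac12+\kappa(\hat f-\hat f^0)$, where $\hat f^0$ is the value of $\hat f$ at $\theta=0$;
- for each $j$, $N_2$ copies of a *trigger*, an observation with residual $1-s_j-o_j/8$.

The small numbers $\kappa$ and $\omega$ are fixed in Step 4.

So far there are at most $m/2$ added observations. At $\theta=0$ each has residual 0 or residual of modulus above $1/3$; for the triggers this follows from Lemma 3.3(ii). Complete $W_m$ with observations $(0,0)$ and $(2,0)$, so that exactly $m/2$ of its residuals at $\theta=0$ are zero.

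*Step 3: the first two stages.* At $\theta=0$ the sum of $\rho(\tau r_i)$ over $Z_n\cup W_m$ is $(n+m)/2$. To prove (i), it suffices to show that this sum is larger at every other $\theta$.

This is clear outside $\mathcal B$. Inside $\mathcal B$, the residual of the first extra group is $1/2+O(p^2/\sqrt m)>1/3$, so its contribution does not change.

If some block has argument $|z|>p^{-5/4}$, it adds at least $cNp^{-5/2}$ by Lemma 3.1(iii). The last two groups can subtract only $JN_2+1=O(Np^{-3})$.

Otherwise all the gate errors are $O(p^{-5/4})$, and Lemma 3.3(i) applies. The residuals of the last two groups then exceed $1/3$, so they subtract nothing.

In both cases the blocks contribute nonnegative amounts, and $S_0(\theta)>S_0(0)$. This proves (i).

*Step 4: the objective on $\Omega$.* We have $\Omega\subset\mathcal B$. Let $S_*$ be the contribution of $Z_n$ and the first extra group to $S(\theta)-S(0)$. That group was chosen so that $\nabla S_*(0)=0$, and its Hessian is $O(np^4/m)$. By (6.5) and (B), $\nabla^2S_*=h_0n(I+O(p^{-5}))$ on $\mathcal B$.

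Consequently $S_*(\theta)/A\ge(1+\gamma/2)|o|^2$ on $\mathcal B$. Also, the function $\Phi(o)=S_*(\delta o,0)/A-|o|^2$ satisfies

$$\Phi(o)\ge\gamma|o|^2/2,\qquad\nabla\Phi(o)=2\gamma o+O(p^{-5}|o|). \tag{6.6}$$

Put $\mathcal E=(S(\theta)-S(0))/A$. A block of type 1 or 2 contributes at least 0 to $\mathcal E$, and a block of type 3 at least $-o_j^2$. A block with $|z|\ge R$ contributes at least 1. The last two groups subtract at most $\alpha J+1/A<1$. Hence on $\Omega$ all the blocks have $|z|<R$, and near each point of $\Omega$

$$\mathcal E=\sum\eta^2+\Phi(o)+\frac{h(\kappa(\hat f-\hat f^0))}{A}-\alpha\sum_j\varphi(s_j+o_j/8)+\Delta. \tag{6.7}$$

In this formula each block has its own $\eta=q(z)\sqrt{1+\beta|z|^2}$, with $q=q_2$ for type 2 and $q=q_1$ otherwise. The other terms are

$$h(t)=\rho(\tfrac12+t)-\rho(\tfrac12),\qquad\varphi(t)=(t(2-t))_+^3,\qquad\Delta=\frac{S_*(\delta o,\omega\xi)-S_*(\delta o,0)}{A}.$$

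The same lower bounds, now keeping the terms $\eta^2$, give on $\Omega$

$$\sum\eta^2+\gamma|o|^2/2\le\alpha J+1/A\le2\alpha J=O(p^{-3}). \tag{6.8}$$

Since $q_1(0,a,b)=a^2+(b-1)^2-1$, all $|a_k|$ and $|o_j|$ are at most $1.01$.

Consider the two quantities $\eta$ of gate $k$. They vanish exactly when $a_k=\ell_k^2$ and $b_k=1\pm\sqrt{1-\ell_k^4}$. The Jacobian of the corresponding pair $(q_1,q_2)$ in $(a_k,b_k)$ is $2(b_k-1)$, which is bounded away from zero at these points for $|\ell_k|\le3/4$. By the implicit function theorem, for fixed small values of the two $\eta$ and a fixed sign, $a_k$ is a function of $\ell_k$. This function is within $O(|\eta|)$ of $\ell_k^2$ in value and derivative.

By (6.8) and induction on $k$, the gates at any point of $\Omega$ therefore form an $O(p^{-3/2})$-perturbation of the program. Lemma 3.3 applies to it and keeps all $|\ell_k|\le1/2$.

If also $|X|_\infty\le3$, then $|a_i|\le1/2$ for $i\le d$, so $b_i$ is determined locally by $a_i$ and its $\eta$. Near such a point we may replace the coordinates $(a_k,b_k)_{k\le K}$ by $X$ and the $\eta$ of these blocks. We call these *gate coordinates*.

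By the chain rule and (P), there is an $L=2^{\mathrm{poly}(p)}$, independent of $\kappa$ and $\omega$, with three properties:

- $|\hat f-\hat f^0|\le L$ when all $|a_k|\le\max(R,1)$;
- the first derivatives of $\xi$ and $\hat f$ in gate coordinates have norm at most $L$;
- if the $\eta$ of the gates computing $\hat f$ are at most $1/L$ in modulus, then $\hat f$ is within $\zeta/4$ of $f$ in value and in $X$-gradient.

Put $\kappa=\zeta/(10AL^3)$, so that $1\le h'\le2$ at the arguments that occur. On $\Omega$, the term $\Delta$ and its gradient in $(o,\xi)$ are at most $\omega$ times a polynomial in $n$. Choose $\omega$ so that they are at most $\kappa^2$. This completes the definition of $W_m$, and every step takes polynomial time.

*Step 5: location of the roots.* Call $\theta\in\Omega$ *quiet* if $s_j+o_j/8\le0$ for all $j$.

At a quiet point the triggers contribute nothing to $\mathcal E$ or to its gradient. Since $\mathcal E\le0$, (6.6) and (6.7) give

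$$\sum\eta^2+\gamma|o|^2/2\le3\kappa L,\qquad\hat f-\hat f^0\le A\kappa. \tag{6.9}$$

Hence all $|\eta|\le1/L$, and $f(X)\le f(X_0)+1$. By Lemma 3.2(i), $|X|_\infty\le3$ and $X$ lies in some $O_I$.

Suppose that a quiet point is stationary. Differentiating (6.7) in $X$, in gate coordinates, gives $|\nabla\hat f|\le A\kappa L\le\zeta/10$. Thus $|\nabla f|\le\zeta$, and $X$ is within $1/40$ of a point of $\mathcal T$, with solution $v$ say. At such an $X$ we have $8\Pi<0.021$, so Lemma 3.3(iii) gives

$$0.21\le s_j\le0.26\ \text{ if }\chi_j(v)=1,\qquad s_j\le-0.7\ \text{ if }\chi_j(v)=0. \tag{6.10}$$

Some $\chi_j(v)$ equals 1, and then $s_j+o_j/8>0$, a contradiction. So no MM-estimate is quiet.

Now let $\theta$ be an MM-estimate. Since it is not quiet, Lemma 3.3(ii) puts $X$ within $1/4$ of some $X^*\in\mathcal T$. In particular, gate coordinates are available.

The signals do not depend on the gates that compute $\hat f$. Differentiating (6.7) in an $\eta$ of one of those gates gives $2|\eta|\le3\kappa L$. Hence $\nabla\hat f$ is within $\zeta/4$ of $\nabla f$.

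Suppose that $|X-X^*|\ge1/40$, and let $e$ be the unit direction of $X-X^*$. We have

$$\nabla\Pi'(X-X^*)=\sum_i4|X_i|(|X_i|+1)(|X_i|-1)^2\ge5|X-X^*|^2 ,$$

so $\partial_es_j<0$ for every $j$, by Lemma 3.3(iii). The arguments of $\varphi$ are below $1/2$, where $\varphi'\ge0$. Lemma 3.2(iii) now gives

$$\partial_e\mathcal E\ge\frac{3\kappa\zeta}{4A}-\kappa^2L>0,$$

which is impossible. Therefore $|X-X^*|<1/40$, and (6.10) holds at every MM-estimate, with $v$ the solution of $X^*$.

*Step 6: decoding.* By (6.8), at most $16J/K_0=c_*J/2$ indices have $|o_j|>1/2$. Consider any other index $j$.

The $\eta$ of its type 3 block has derivative in $o_j^*$ of modulus at least 1. Stationarity in $o_j^*$ therefore gives $|\eta|\le\kappa^2$. Stationarity in $o_j$, together with (6.6), then gives

$$o_j=\frac{\varphi'(s_j+o_j/8)}{16K_0}+O(p^{-1/2}).$$

We have $\varphi'\ge1/3$ on $[0.14,0.33]$. By (6.10), $o_j\ge1/(50K_0)$ if $\chi_j(v)=1$, and $|o_j|\le1/(200K_0)$ if $\chi_j(v)=0$.

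The decoder takes a vector, computes its coordinates $o_j$ to within $1/(1000K_0)$, compares them with $1/(100K_0)$, and corrects the resulting word. Suppose that the vector is within $c_1\delta\sqrt J$ of the MM-estimate. Then at most $(250K_0c_1)^2J$ of its coordinates $o_j$ differ from those of the MM-estimate by more than $1/(250K_0)$. For small $c_1$ the word therefore has at most $c_*J$ errors in all, and the decoder returns $v$. Since $\delta\sqrt J\ge c\sqrt\varepsilon$, this proves (ii).

Finally, the continuous map $\theta\mapsto X$ sends all of $\Omega$ into $\bigcup_IO_I$. For quiet points this was shown in Step 5, and for the others it follows from Lemma 3.3(ii) and (W2).

Label each point of $O_I$ with the terminal well reached from $I$ by taking successors. By (W1) the label is well defined and locally constant. At $\theta=0$ it is the well of the standard solution, and at an MM-estimate it is the well of the decoded solution. This proves (iii). ∎

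**Proof of Theorem 4.1.** Apply the construction to $\Gamma(v)=\min(v+1,2^\nu)$, with $\nu$ a small power of $p$. The wells then form a single chain.

By (6.9), a quiet point has $|o|=O(p^{-5/2})$ and is decoded as the zero word. By Theorem 3.1(ii), it is farther than $c\sqrt\varepsilon$ from every MM-estimate. So a descent sequence that comes within this distance must reach a point whose $X$ lies in the last set $O_I$ of the chain.

The image of its polygonal path under $\theta\mapsto X$ is connected, lies in $\bigcup_I O_I$, and starts in the first set of the chain. By (W1) it meets every $O_{(2,v)}$, $1\le v<2^\nu$. Thus $U$ visits $2^\nu-1$ different open orthants.

Since $U$ is affine in $\theta$, one segment visits at most $\nu+1$ open orthants. The number of steps is therefore at least $(2^\nu-1)/(\nu+1)$, which exceeds $2^{p^c}$ after $c$ is decreased. ∎

**Proof of Theorem 5.1.** Part (i) follows from Theorem 2.1.

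For (ii), let $\Gamma$ be given, and take $p$ polynomial in its size and large enough for Theorem 3.1. Draw $Z_n$ with $\theta_0=0$, generating the digits of the normal variables as they are requested.

If $Z_n$ is typical, its S-estimate and scale can be computed quickly. The pair $(T_0,1/(k_0s))$ is within $o(1)$ of $(0,t_0)$ and is a zero of

$$(\theta,t)\mapsto\big(\nabla_\theta S^t(\theta)/n,\ S^t(\theta)/n-\tfrac12\big).$$

On a small ball of fixed radius about $(0,t_0)$, the Jacobian of this map is uniformly close to $\mathrm{diag}(t_0M'(t_0)I,\,M'(t_0))$. Newton's iteration with a fixed rational approximation of that matrix, started near $(0,t_0)$, therefore converges to this zero geometrically.

We can thus construct $W_m$ and supply the algorithm with any digits of the data that it requests. By Theorem 3.1(i), we can also supply the digits of the S-estimate and scale of $Z_n\cup W_m$. Stop the computation if it exceeds its polynomial time bound. With probability at least $2/3-o(1)$, the answer is decoded into a solution of $\Gamma$, which can be checked. Since ITER is PLS-complete, (ii) follows.

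For (iii), note that a hyperplane through the origin contains at most $p-1+m<(n+m)/2$ of the carriers. Under this condition, Theorem 6.1 of Yohai (1985) states that the iterates are bounded and that all their limit points are MM-estimates. The iterates form a descent sequence, so these limit points lie in the component of $\Omega$ that contains $T_0$. By Theorem 3.1(iii), the reduction now returns the standard solution.

Finding the standard solution is PSPACE-hard, a phenomenon of local search that goes back to Papadimitriou, Schäffer and Yannakakis (1990). To see it here, let $v$ encode a step counter, in the leading digits, and a configuration of a polynomial space machine, with $v=1$ the initial state. Let $\Gamma$ advance both until the counter is full, repeating a halting configuration once it is reached. With a long enough counter, the standard solution contains the answer of the machine. Repetition and a majority vote give PSPACE $\subseteq$ BPP, and the reverse inclusion is standard. ∎
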